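# A Tight Lower Bound for Inference with Succinct Binary and Ternary Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a trained network can be replaced by an index built in advance. The RSR++ algorithm of Dehghankar, Erfanian and Asudeh uses an index of $O(n^2/\log n)$ words to multiply a vector by an $n\times n$ binary or ternary matrix in $O(n^2/\log n)$ time. We ask how much smaller and faster such an index can be at once.

Suppose that an index is $r\le n^2/100$ bits longer than the information-theoretic minimum. We prove that an exact product with $b$-bit activations must read
$$\Omega\big(\min\{n^2/w,\; bn^3/r\}\big)$$
of its $w$-bit words, however the matrix is encoded. Hence $\Theta(n^2/\log n)$ is the optimal time when the index has at most $O(b)$ spare words per neuron, and $O(\log n)$ spare bits in total suffice to attain it. Earlier tradeoffs of this strength assumed that the matrix is stored verbatim. Without that assumption, the known bound for binary activations and one spare word per neuron was $\Omega(n)$.

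Over finite fields, our bound extends to the single number $vAu^\top$ with a loss of at most $O(\log\log n)$. This improves the known zero-error bound even for verbatim storage.

## 1 Introduction

Binary and ternary networks are attractive because their weights take little memory: one bit each, or $\log_2 3\approx1.58$ bits each. Inference repeatedly multiplies an activation vector by a fixed weight matrix, and much of its cost lies in fetching that matrix.

Dehghankar et al. (2024) preprocess each matrix into permutations and segmentation lists, and then discard the matrix. Their RSR++ algorithm takes $O(n^2/\log n)$ time and as many words of space. Counted in bits, their ternary index still uses about two bits per weight or more. There are thus two things to improve. The index could shrink to $\log_2 3$ bits per weight, and a cleverer encoding could let each product skip most of it.

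We show that the first improvement is possible and that it excludes the second. **An index within $O(n\log n)$ bits of the minimum size must have a constant fraction of its words read by an average product, even with binary activations.** At that size, the running time of RSR++ is optimal. This remains true with unlimited preprocessing, arbitrary machine instructions, and free lookup tables that do not depend on the weights.

The difficulty comes from the feature that lets RSR++ save memory: the index *replaces* the matrix. The known strong tradeoffs concern *systematic* indices, which keep the matrix verbatim next to $r$ extra bits. Such tradeoffs need not survive re-encoding, and Section 5.3 gives an example in which one fails. Table 1 compares the bounds, and Appendix A discusses related work.

| Index | Query | Lower bound | Source |
|---|---|---|---|
| systematic | $vA$, $vAu^\top$ | $n^3/(r\log n)$ | Chakraborty et al. (2018) |
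| systematic and linear | $vAu^\top$ | $n^3/r$ | Natarajan Ramamoorthy & Rashtchian (2020) |
| arbitrary | $vA$, $vAu^\top$ | $n$ | Clifford et al. (2015); Natarajan Ramamoorthy & Rashtchian (2020) |
| **arbitrary** | $vA$ | $n^3/r$ | Theorem 5.1 |
| **arbitrary** | $vAu^\top$ | $n^3/(r\log\log n)$, and $n^3/r$ if $r\ge n^{1+\Omega(1)}$ | Theorem 5.4 |

*Table 1. Bits read per query over $\mathbb F_2$, up to constant factors, for $n\le r\le n^2/100$.*

### 1.1 Organization and Summary of Contributions

- **Section 2** defines the model and the two query problems.
- **Section 3** attains time $O(n^2/\log n)$ with $O(\log n)$ spare bits, using standard tools.
- **Section 4** develops our main tool. A summary of the matrix that can be computed from a partly erased index, and that rarely changes when one more cell is erased, must miss a constant fraction of the matrix's information.
- **Section 5** derives both lower bounds. It also shows that, over the Boolean semiring, one spare bit suffices to beat the systematic lower bound by a polynomial factor.

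Appendix B proves the lemmas, and Appendix C discusses limitations and generalizations.

## 2 Preliminaries

### 2.1 Notation

Vectors are rows, logarithms are binary, and $H$ denotes Shannon entropy. Fix a field $\mathbb F$, a finite set $E\subseteq\mathbb F$ of weights, and a finite set $\Gamma\subseteq\mathbb F$ of activations. Both sets have at least two elements. Put
$$N=n^2\log|E|,\qquad b=\log|\Gamma|.$$
For a ternary network, $\mathbb F=\mathbb R$ and $E=\{-1,0,1\}$.

A point of a $d$-dimensional affine subspace is determined by $d$ suitably chosen coordinates. This gives the following fact.

**Proposition 2.1.** *For finite $\Sigma\subseteq\mathbb F$, a $d$-dimensional affine subspace of $\mathbb F^p$ contains at most $|\Sigma|^d$ points of $\Sigma^p$.*

### 2.2 Problem Formulation

**Problem 1 (Vector-Matrix Product).** Preprocess $A\in E^{n\times n}$. Given $v\in\Gamma^n$, return $vA$.

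**Problem 2 (Single Score).** Let $\Gamma=\mathbb F=\mathbb F_q$. Preprocess $A\in E^{n\times n}$. Given $v,u\in\mathbb F_q^n$, return $vAu^\top$.

We use the cell-probe model (Yao, 1981). An *index* is an arbitrary function
$$A\mapsto X=(X_0,X_1,\dots,X_S).$$
The cells $X_1,\dots,X_S$ have $w$ bits each, and $Sw\ge N$. The *header* $X_0$ has a fixed length, possibly zero. The *redundancy* is
$$r=Sw+|X_0|-N.$$

The query algorithm sees the header for free, probes cells adaptively, and must return the correct answer. Computation is free. The answers determine $A$, so $X$ determines $A$. A systematic index is the special case in which the cells hold $A$ verbatim.

Let $t$ be the average number of probes for a uniform matrix and a uniform query. We consider deterministic algorithms. Lower bounds on $t$ extend to the expected cost of zero-error randomized algorithms by fixing their coins.

### 2.3 Proof Overview

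Erase somewhat more than $r/w$ cells, one at a time. If $t$ is small, many queries avoid the erased cells. By linearity, the remaining cells determine $vA$ on a subspace of small codimension $d$.

Direct counting now compares the erased bits with the $dn$ undetermined weights. That comparison gives only $t=\Omega(bn)$.

We use another property of the subspace. It only shrinks, so it changes at most $d$ times during the whole process. At a typical step, therefore, the subspace and all products on it are unaffected by erasing a random further cell. That cell is nearly unpredictable from the other remaining cells, and it stays so when the products are revealed. Summing over cells shows that the products leave $\Omega(N)$ bits unknown. This forces $d=\Omega(n)$.

## 3 Preprocessing: An Index of Minimum Size

In this section the weights are binary or ternary, $w=\Theta(\log n)$, and the activations are $O(\log n)$-bit integers.

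### 3.1 Step 1: Column Blocking

Let $k=\lfloor\frac12\log_3n\rfloor$ and $Q=|E|^k\le\sqrt n$. As in RSR, divide the columns into blocks of width $k$. List the entries block by block, and row by row within each block. Cut the list into $M=\lceil n^2/k\rceil$ chunks of $k$ entries, padding the last one. Regard the chunks as integers $a_1,\dots,a_M\in\{0,\dots,Q-1\}$.

### 3.2 Step 2: Packing

Choose a dyadic rational $\alpha$ with $O(\log n)$ bits such that $\log Q\le\alpha\le\log Q+n^{-2}$. Put $e_i=\lfloor i\alpha\rfloor-\lfloor(i-1)\alpha\rfloor$. Starting from $s_0=0$, define integers $s_i,c_i$ by
$$s_{i-1}Q+a_i=2^{e_i}s_i+c_i,\qquad 0\le c_i<2^{e_i}.\tag{1}$$
The index stores $\alpha$, $s_M$, and each $c_i$ in $e_i$ bits.

### 3.3 Complexity Analysis

We have $s_i\le(s_{i-1}+1)Q2^{-e_i}$ and $e_h+\dots+e_i>(i-h+1)\alpha-1$. Hence
$$s_i\le\sum_{h=1}^iQ^{i-h+1}2^{-(e_h+\dots+e_i)}\le2i.$$
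The index therefore has $\lfloor M\alpha\rfloor+O(\log n)=N+O(\log n)$ bits.

At inference time, running (1) backwards yields $a_M,\dots,a_1$ in constant time each. Within a full block, add each $v_i$ to the bucket named by the chunk in row $i$. The buckets are the segmented sums of RSR. Multiplying them by the $Q\times k$ table of patterns takes $O(Qk)=O(n)$ time. A final narrower block is multiplied directly in $O(nk)$ time.

**Theorem 3.1.** *For binary or ternary weights, Problem 1 has an index with redundancy $O(\log n)$ and word-RAM query time $O(n^2/\log n)$.*

## 4 Erasing Cells: Stable Summaries

This section applies to both problems. Let $c=10^{-5}$, and let $\ell\ge1$ be an integer to be chosen later. Assume that
$$n\ge20000\,\ell,\qquad w\le N/n,\qquad r\le N/100.\tag{2}$$
Suppose, toward a contradiction, that
$$t<\frac c\ell\min\Big\{\frac Nw,\frac{bnN}r\Big\}.\tag{3}$$
The second term is infinite when $r=0$.

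### 4.1 Step 1: Parameters

Set
$$m=\Big\lceil\frac{8(r+1)}w\Big\rceil+500\ell,\qquad \theta=\frac{4t}S,\qquad L=1+2m\theta.$$
We have $m\le8r/w+509\ell$ and $S\ge N/w\ge n$. By (3), $\ell t\le cS$ and $r\ell t\le c\,bn\,Sw$. These give $\ell L\le\ell+8cm$ and $\ell L\le2\ell+64c\,bn$. Together with (2), they imply
$$m\le S/8,\qquad \theta\le4c,\qquad \ell L\le\frac{\min\{m,bn\}}{250}.\tag{4}$$

### 4.2 Step 2: Erasure

For $K\subseteq[S]$, let $X_{-K}$ consist of the header and the cells outside $K$. Define
$$\mathcal D(A,K)=\operatorname{span}\{A'-A:\ A'\in E^{n\times n},\ X(A')_{-K}=X(A)_{-K}\}.$$
This space grows with $K$. It equals the span of all pairwise differences of matrices consistent with $X_{-K}$, so it is determined by $(K,X_{-K})$.

The answer to a query is linear in the matrix. Call the query *safe* if this linear map vanishes on $\mathcal D(A,K)$, and let $\mu(A,K)$ be the fraction of safe queries. A query whose probes on $X(A)$ avoid $K$ is safe, since the algorithm runs identically on every consistent matrix.

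A uniform set $K$ might contain a cell that every query reads. We therefore erase cells while protecting one random query.

Let $t'=\lfloor2t\rfloor$, and let $G$ be the set of matrix-query pairs that use at most $t'$ probes. By Markov's inequality, $G$ contains at least half of all pairs. For each $(A,z)\in G$, fix a set $P(A,z)$ of exactly $t'$ cells that contains its probes. Consider the following experiment.

1. Draw $(A,z)$ uniformly from $G$.
2. Draw $I_1,\dots,I_{2m}$ uniformly without replacement from $[S]\setminus P(A,z)$.

Write $K_j=\{I_1,\dots,I_j\}$, $\mathcal D_j=\mathcal D(A,K_j)$ and $\mu_j=\mu(A,K_j)$. From now on, probabilities and entropies refer to this experiment.

**Lemma 4.1.** *For $0\le j\le2m$,*
$$\mathbb E\log(1/\mu_j)\le L\qquad\text{and}\qquad H(A\mid K_j)\ge N-1-j\theta.$$

### 4.3 Step 3: Summaries

Let $R$ be a finite random variable independent of the experiment. A *summary* is a function $y(A,K,R)$. Put $Y_j=y(A,K_j,R)$ and
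$$\delta_j=\Pr[Y_j\ne Y_{j+1}],\qquad \lambda_j=H(Y_j\mid X_{-K_j},K_j,R).$$
Thus $\delta_j$ measures how often the summary changes, and $\lambda_j$ measures how much it reveals about the erased cells.

**Lemma 4.2.** *If $m\le j<2m$, $\delta_j\le1/50$ and $\lambda_{j+1}\le mw/8$, then $H(A\mid Y_j)>N/3$.*

To refute (3), it suffices to find a summary that meets these conditions and determines most of $A$.

## 5 Inference Time: Lower Bounds

### 5.1 Vector-Matrix Products

Take $\ell=1$. Define
$$V_j=\{v\in\mathbb F^n:\ v\Delta=0\text{ for all }\Delta\in\mathcal D_j\},\qquad d_j=n-\dim V_j.$$
The summary $Y_j$ consists of $V_j$ and the map $v\mapsto vA$ on $V_j$. It does not use $R$.

#### 5.1.1 Complexity Analysis

All matrices consistent with $X_{-K_j}$ agree on $V_j$. Hence $\lambda_j=0$.

The safe queries are the points of $V_j\cap\Gamma^n$. Proposition 2.1 gives $\mu_j\le2^{-bd_j}$, so Lemma 4.1 gives $\mathbb E\,d_j\le L/b$.

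The summary changes only when $V_j$ shrinks, and then $d_j$ increases by at least one. By (4),
$$\sum_{j=m}^{2m-1}\delta_j\le\mathbb E\,d_{2m}\le L\le m/250.$$
Some $j$ in this range thus satisfies the hypotheses of Lemma 4.2, and $H(A\mid Y_j)>N/3$.

On the other hand, $Y_j$ confines each column of $A$ to an affine subspace of dimension $d_j$. By Proposition 2.1 and (4),
$$H(A\mid Y_j)\le n\log|E|\cdot\mathbb E\,d_j\le\frac{NL}{bn}\le\frac N{250}.$$
This contradiction refutes (3) and proves our main result.

**Theorem 5.1.** *Let $n\ge20000$ and $w\le N/n$. Over any field, every index for Problem 1 with redundancy $r\le N/100$ satisfies*
$$t\ge10^{-5}\min\Big\{\frac Nw,\frac{bnN}r\Big\}.$$

A word-RAM instruction reads $O(1)$ cells. Theorems 3.1 and 5.1 therefore match in the following range.

**Corollary 5.2.** *Let the weights be binary or ternary, let $w=\Theta(\log n)$, and let the activations be $b$-bit integers with $1\le b=O(\log n)$. There is a constant $C$ such that, for every redundancy budget between $C\log n$ and $O(bn\log n)$ bits, the optimal word-RAM query time for Problem 1 is $\Theta(n^2/\log n)$.*

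### 5.2 A Single Score

For Problem 2, the safe queries solve a system of bilinear equations and no longer form a subspace. We extract two subspaces from a random solution. The next lemma will show that they account for almost all of $\mathcal D_j$.

For a bilinear map $T:B\times\mathcal D\to W$ of finite-dimensional $\mathbb F_q$-spaces, define its *average rank* by
$$\rho(T)=\mathbb E_{u\in B}\dim T(u,\mathcal D).$$
Let $F_0=0,\ F_1=F_2=1,\dots$ be the Fibonacci numbers.

**Lemma 5.3.** *Suppose that $\dim\mathcal D\le n^2$, that $g\ge2$ is an integer, and that $g^{F_{\ell+2}-1}\ge2n^2$. Draw $u_1,\dots,u_\ell$ independently and uniformly from $B$, and put*
$$V=\sum_{i=1}^\ell T(u_i,\mathcal D),\qquad \mathcal D^*=\{\Delta\in\mathcal D:\ T(B,\Delta)\subseteq V\}.$$
*Then $\mathbb E\dim(\mathcal D/\mathcal D^*)\le6g\,\rho(T)$.*

We choose
$$g=\max\{2,\lfloor r/(bn)\rfloor\},\qquad \ell=\min\{i\ge1:\ g^{F_{i+2}-1}\ge2n^2\}.\tag{5}$$
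Then $\ell=O(\log\log n)$, so the first condition in (2) holds for large $n$.

For a space $\mathcal D$ of matrices, let
$$Z(\mathcal D)=\{(v,u_1,\dots,u_\ell):\ v\Delta u_i^\top=0\text{ for all }i\text{ and all }\Delta\in\mathcal D\}.$$
Let $\nu(\mathcal D)>0$ be its density in $(\mathbb F_q^n)^{\ell+1}$. Let $R$ be a uniformly random ordering of all tuples, and take the first tuple $(v,u_1,\dots,u_\ell)$ that lies in $Z(\mathcal D)$. This tuple is uniform in $Z(\mathcal D)$. Define
$$U=\{v\Delta:\Delta\in\mathcal D\},\qquad V=\operatorname{span}\{u_i\Delta^\top:\ i\le\ell,\ \Delta\in\mathcal D\}.\tag{6}$$
Given $v$, the vectors $u_i$ are independent and uniform in $U^\perp$. Given all the $u_i$, the vector $v$ is uniform in $V^\perp$.

Apply this construction to $\mathcal D=\mathcal D_j$. The summary $Y_j$ consists of $U$, $V$, and the bilinear form $(x,y)\mapsto xAy^\top$ on $V^\perp\times U^\perp$.

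#### 5.2.1 Complexity Analysis

*Dimensions.* For uniform $v$, Jensen's inequality gives
$$\nu(\mathcal D_j)=\mathbb E_v\,q^{-\ell\dim(v\mathcal D_j)}\ge\big(\mathbb E_v\,q^{-\dim(v\mathcal D_j)}\big)^\ell=\mu_j^\ell.$$
So $\mathbb E\log(1/\nu(\mathcal D_j))\le\ell L$ by Lemma 4.1.

For fixed $\mathcal D$, the selected $v$ has density $q^{-\ell\dim U}/\nu(\mathcal D)$ relative to the uniform distribution. The selected $(u_1,\dots,u_\ell)$ has density $q^{-\dim V}/\nu(\mathcal D)$. Consequently,
$$\mathbb E_R\,q^{\ell\dim U}=\mathbb E_R\,q^{\dim V}=1/\nu(\mathcal D).$$
Apply Jensen's inequality again and average over $\mathcal D_j$. Since $b=\log q$,
$$\mathbb E\dim U\le\ell L/b,\qquad \mathbb E\dim V\le\ell L/b.\tag{7}$$

*Stability.* Fix $\mathcal D\subseteq\mathcal D'$, and put $p=1-\nu(\mathcal D')/\nu(\mathcal D)$. The tuple selected for $\mathcal D$ lies outside $Z(\mathcal D')$ with probability $p$. Otherwise it is also selected for $\mathcal D'$.

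Keep this tuple, and define $U',V'$ by (6) with $\mathcal D'$ in place of $\mathcal D$. Given a value of $v$ for which $U'\ne U$, the vector $u_1$ lies outside $(U')^\perp$ with probability at least $1/2$. The tuple then lies outside $Z(\mathcal D')$. Hence $\Pr[U'\ne U]\le2p$. Conditioning instead on the $u_i$ gives $\Pr[V'\ne V]\le2p$.

The summary therefore changes with probability at most $5p\le5\log(\nu(\mathcal D)/\nu(\mathcal D'))$. These bounds telescope, and (4) gives
$$\sum_{j=m}^{2m-1}\delta_j\le5\,\mathbb E\log\frac1{\nu(\mathcal D_{2m})}\le5\ell L\le\frac m{50}.\tag{8}$$

*Information about the erased cells.* The triple $(X_{-K_j},K_j,R)$ determines $\mathcal D_j$, $U$, $V$ and the coset $A+\mathcal D_j$. Given this triple, $Y_j$ takes at most $q^e$ values, where $e$ is the dimension of the restriction of $\mathcal D_j$ to $V^\perp\times U^\perp$.

Condition on $\mathcal D_j$ and $v$, and apply Lemma 5.3 with $B=U^\perp$ and $T(u,\Delta)=u\Delta^\top$. The kernel of the restriction is exactly $\mathcal D^*$. Moreover, $\rho(T)$ is at most the conditional expectation of $\dim V$. By (7), for every $j$,
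$$\lambda_j\le b\,\mathbb E\,e\le6g\ell L\le mw/8.\tag{9}$$
The last step uses (4). If $g=2$, then $6g\ell L\le12m/250$. Otherwise $g\le r/(bn)$, and $6g\ell L\le6r/250\le mw/8$.

*Information about the matrix.* The summary confines $A$ to an affine subspace of dimension at most $n(\dim U+\dim V)$. By Proposition 2.1, (7) and (4),
$$H(A\mid Y_j)\le\frac{2\ell LN}{bn}\le\frac N{125}$$
for every $j$. By (8) and (9), this contradicts Lemma 4.2.

**Theorem 5.4.** *Let $n$ be sufficiently large and $w\le N/n$. Every index for Problem 2 with redundancy $r\le N/100$ satisfies*
$$t\ge\frac{10^{-5}}\ell\min\Big\{\frac Nw,\frac{bnN}r\Big\},$$
*with $\ell$ as in (5). Always $\ell=O(\log\log n)$. If $r\ge bn^{1+\gamma}$ for a fixed $\gamma>0$, then $\ell=O(1)$.*

The theorem also applies to exact integer scores. Reduce the answer modulo 2 when the weights and vectors are binary, and modulo 3 when they are ternary.

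### 5.3 An Example Where Re-encoding Helps

Over the Boolean semiring, $(vA)_j=\bigvee_i(v_i\wedge A_{ij})$. Chakraborty et al. (2018, Theorem 1.2) prove that a systematic index with $r<n$ must read $\Omega(n^2)$ entries in the worst case. This bound fails for general indices. We adapt the zero-rectangle method of Larsen & Williams (2017), paying for each stored region with the entries it removes.

A *staircase* is a set $\{(i,j):i\in I,\ i<h_j\}$, where $I\subseteq[n]$ and $h_1,\dots,h_n\in[n+1]$. It has a fixed-length description of $O(n\log n)$ bits. Put $p=\lceil n^{3/2}\sqrt{\log n}\rceil$.

While some all-zero staircase contains at least $p$ entries not covered by earlier choices, add it to a list. Store the list with one flag bit per item and one terminating bit. Then store the uncovered entries in row order. For large $n$, each item costs at most $p$ bits and removes at least $p$ entries. The total length is at most $n^2+1$.

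A query first reads the list, which has $O((n^2/p)\,n\log n)=O(p)$ bits and determines the location of each uncovered entry. In each column, it scans the uncovered entries of the rows with $v_i=1$, in increasing order, until it finds a one. The zeros it reads are uncovered and lie in a single all-zero staircase, so there are fewer than $p$ of them. It reads at most $n$ ones.

**Proposition 5.5.** *For large $n$, the Boolean vector-matrix product has an index of $n^2+1$ bits with $O(n^{3/2}\sqrt{\log n})$ bit probes per query in the worst case.*

## 6 Conclusion

The index of RSR++ can be compressed to within $O(\log n)$ bits of the minimum without changing its asymptotic running time. At that size, and with up to $O(b)$ spare words per neuron, no exact algorithm is asymptotically faster. More generally, reading only a $1/s$ fraction of $N$ bits, for large $s$, requires $\Omega(\min\{s\,bnw,\,N\})$ spare bits under every encoding.

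# Appendix

## A Related Work

*Algorithms.* Grouping equal patterns goes back at least to Arlazarov et al. (1970), and Liberty & Zucker (2009) apply it to real vectors. RSR has been developed further by Dehghankar & Asudeh (2026) and Pittet et al. (2026). Tan et al. (2026) multiply by weights compressed close to their entropy. The packing in Section 3 is a sequential form of known base-conversion methods (Pătraşcu, 2008; Duda, 2009; Dodis et al., 2010).

*Systematic indices.* The closest work is that of Chakraborty et al. (2018). For Problem 2 over $\mathbb F_2$, they prove $tr=\Omega(n^3/\log n)$ when $n\le r\le n^2/4$. Natarajan Ramamoorthy & Rashtchian (2020) remove the logarithm when the extra bits and the query algorithm are linear. They also show that exceeding $n^3/r$, even in that restricted model, would improve on the explicit rigid sets of Alon et al. (2009). The recent framework of Garg et al. (2026) also concerns systematic structures.

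*General indices.* The erasure argument of Gál & Miltersen (2007) gives $(r+1)t=\Omega(N)$ for bit probes when distinct inputs disagree on a constant fraction of queries. Cell sampling (Panigrahy et al., 2010) was applied to Problem 1 by Clifford et al. (2015). Natarajan Ramamoorthy & Rashtchian (2020) applied it to Problem 2, improving on Chattopadhyay et al. (2018). These sampling arguments keep only a constant fraction of the cells. They give $\Omega(n)$ over $\mathbb F_2$ at linear space and gain nothing further as $r$ decreases.

*Tools.* Our erasure experiment descends from these arguments. The new ingredient is the stability of the summary. The last step of Lemma 4.2 is a form of Han's inequality (1978), and selecting the first valid tuple in a shared ordering is Broder's (1997) coupling. Obtaining subspaces from a random solution of a bilinear system follows Moshkovitz & Zhu (2022) and Lampert (2024). Comparing a bilinear map at $u$, $u'$ and $u+u'$ appears in Haramaty & Shpilka (2010), where each round halves the rank. Lemma 5.3 converges doubly exponentially, which is why we lose only $\log\log n$.

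## B Proofs

**Proof of Lemma 4.1.** For $i\le2m\le S/4$, we have $t'/(S-i)\le8t/(3S)\le3c$. Also, $-\log(1-x)\le3x/2$ for $0\le x\le3c$. Hence
$$\frac{\binom Sj}{\binom{S-t'}j}=\prod_{i<j}\Big(1-\frac{t'}{S-i}\Big)^{-1}\le2^{j\theta}.$$

The outcome $(A,K_j)=(a,\kappa)$ can arise only from a query that is safe for $(a,\kappa)$. There are $2^N$ matrices, and $G$ contains at least half of all pairs. Therefore
$$\Pr[A=a,\ K_j=\kappa]\le\frac{2\mu(a,\kappa)}{2^N\binom{S-t'}j}\le\frac{2^{1+j\theta}\mu(a,\kappa)}{2^N\binom Sj}.\tag{10}$$
Divide by $\mu(a,\kappa)$ and sum over the outcomes of positive probability. This gives $\mathbb E[1/\mu_j]\le2^{1+j\theta}$, and Jensen's inequality proves the first claim.

Since $\mu\le1$, (10) also gives $H(A,K_j)\ge N+\log\binom Sj-1-j\theta$. Subtracting $H(K_j)\le\log\binom Sj$ proves the second claim. ∎

**Proof of Lemma 4.2.** Abbreviate $K=K_j$, $I=I_{j+1}$, $K'=K\cup\{I\}$, $Y=Y_j$ and $Y'=Y_{j+1}$.

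*The last erased cell is unpredictable given $Y'$.* The string $X_{-K'}$ has $N+r-(j+1)w$ bits, and $X$ determines $A$. By Lemma 4.1,
$$H(X_{K'}\mid X_{-K'},K')=H(X\mid K')-H(X_{-K'}\mid K')\ge(j+1)(w-\theta)-r-1.$$
Conditioning on $R$ does not change this entropy. Conditioning further on $Y'$ lowers it by at most $\lambda_{j+1}$.

Given $(A,z,K',R)$, the element $I$ is uniform in $K'$. Put $C=(X_{-K'},K,I,R)$. Subadditivity over the $j+1$ cells of $K'$ gives
$$H(X_I\mid C,Y')\ge w-\theta-\frac{r+1+\lambda_{j+1}}{j+1}\ge\frac{3w}4-\theta.\tag{11}$$
Here we used $r+1\le mw/8$, $\lambda_{j+1}\le mw/8$ and $j\ge m$.

*The same holds given $Y$.* Let $\xi$ be the indicator of $Y\ne Y'$. Then
$$H(X_I\mid C,Y')\le H(\xi)+\delta_jw+\Pr[\xi=0]\,H(X_I\mid C,Y',\xi=0).$$
On the event $\xi=0$ we have $Y'=Y$. The last term is therefore at most $H(X_I\mid C,Y,\xi)\le H(X_I\mid C,Y)$. Since $\delta_j\le1/50$, we have $H(\xi)\le0.142$. Using (11), $\theta\le4c$ and $w\ge1$, we obtain
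$$H(X_I\mid C,Y)\ge0.58\,w.\tag{12}$$

*Passing to a uniform cell.* Given $(A,z,K,R)$, draw $J$ uniformly from $[S]\setminus K$. The event $J\notin P(A,z)$ has probability $(S-j-t')/(S-j)$, whatever the value of $(A,z,K,R)$. Conditioned on this event, $(A,K,J,R)$ has the same law as $(A,K,I,R)$. Conditioning on the indicator of the event cannot increase entropy, so (12) gives
$$H(X_J\mid X_{-(K\cup\{J\})},K,J,R,Y)\ge\frac{S-j-t'}{S-j}\cdot0.58\,w.\tag{13}$$

*Summing over cells.* For each value $\kappa$ of $K$, the chain rule gives
$$H(X_{-\kappa}\mid R,Y,K=\kappa)\ge\sum_{i\in[S]\setminus\kappa}H(X_i\mid X_{-(\kappa\cup\{i\})},R,Y,K=\kappa).$$
Given $K$, the variable $J$ is independent of $(A,R)$. The average of the right side over $\kappa$ is thus $S-j$ times the left side of (13). Finally, $X$ is a function of $A$, and $S-j-t'\ge0.74S$. Hence
$$H(A\mid Y)\ge H(X_{-K}\mid K,R,Y)\ge0.74\cdot0.58\,Sw>N/3.\qquad∎$$

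**Proof of Lemma 5.3.** We first analyze one round.

*Claim.* For every bilinear $T:B\times\mathcal D\to W$ and every integer $a\ge1$, there is a random subspace $\mathcal C\subseteq\mathcal D$ with the following properties.

1. Its expected codimension is at most $2a\rho(T)$.
2. For an independent uniform $u'\in B$, the induced map $T':B\times\mathcal C\to W/T(u',\mathcal C)$ satisfies $\mathbb E\rho(T')\le\rho(T)/a$.

To prove the claim, draw $u,u',y_1,y_2,\dots$ independently and uniformly from $B$. Put
$$\mathcal C_i=\{\Delta\in\mathcal D:\ T(y_h,\Delta)=0\text{ for all }h\le i\},\qquad \rho_i=\mathbb E\dim T(u,\mathcal C_i).$$
We have $\rho(T)=\rho_0\ge\rho_1\ge\dots\ge0$. So some $0\le i<2a$ satisfies $\rho_i-\rho_{i+1}\le\rho(T)/(2a)$. Take $\mathcal C=\mathcal C_i$. Its expected codimension is at most $i\rho(T)$, which proves property 1.

For $y\in B$, write $\mathcal C[y]=\{\Delta\in\mathcal C:T(y,\Delta)=0\}$. By bilinearity,
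$$T(u+u',\mathcal C)\supseteq T(u,\mathcal C[u'])+T(u',\mathcal C[u]).$$
The space $\mathcal C[u']$ is distributed as $\mathcal C_{i+1}$ and is independent of $u$. The first summand therefore has expected codimension $\rho_i-\rho_{i+1}$ in $T(u,\mathcal C)$. By symmetry, the same holds for the second summand in $T(u',\mathcal C)$. Since $u+u'$ is uniform and independent of $\mathcal C$,
$$\mathbb E\dim\big(T(u,\mathcal C)+T(u',\mathcal C)\big)\le\rho_i+2(\rho_i-\rho_{i+1})\le\rho_i+\rho(T)/a.$$
Subtracting $\mathbb E\dim T(u',\mathcal C)=\rho_i$ proves property 2.

Now start from $T_0=T$. In round $i$, condition on the earlier rounds and apply the claim to $T_{i-1}$, with $a=a_i=g^{F_i}$ and $u'=u_i$. This produces maps
$$T_i:B\times\mathcal D^{(i)}\to W/V^{(i)},\qquad \mathcal D^{(i)}\subseteq\mathcal D,\quad V^{(i)}\subseteq V,$$
with $\mathbb E\rho(T_i)\le\rho(T)/(a_1\cdots a_i)$. Since $F_1+\dots+F_i=F_{i+2}-1$,
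$$\mathbb E\dim(\mathcal D/\mathcal D^{(\ell)})\le2\rho(T)\sum_{i=1}^\ell\frac{a_i}{a_1\cdots a_{i-1}}=2\rho(T)\sum_{i=1}^\ell g^{1-F_{i-1}}\le2(g+3)\rho(T).$$

A nonzero bilinear map has average rank at least $1/2$, because the vectors $u$ at which it vanishes identically form a proper subspace. Hence
$$\Pr[T_\ell\ne0]\le2\rho(T)/g^{F_{\ell+2}-1}\le\rho(T)/n^2.$$
If $T_\ell=0$, then $\mathcal D^{(\ell)}\subseteq\mathcal D^*$. Otherwise we use $\dim(\mathcal D/\mathcal D^*)\le n^2$. Altogether,
$$\mathbb E\dim(\mathcal D/\mathcal D^*)\le(2g+7)\rho(T)\le6g\rho(T).\qquad∎$$

## C Discussion

### C.1 Limitations

- The lower bounds require answers that are always correct. Approximate outputs and bounded-error algorithms are not covered. The systematic bound of Chakraborty et al. (2018) does tolerate a small error probability.
- We prove tightness only for $r=O(bn\log n)$. At $r=\Theta(n^2)$, the redundancy of the original ternary RSR index, we do not go beyond the order $bn$ given by cell sampling.
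- Some restriction on space is necessary. For binary activations, tabulating the subset sums of each group of $\varepsilon\log n$ rows gives $O(n^2\log\log n/\log^2n)$ probes with $O(n^{2+\varepsilon})$ bits.
- The results are asymptotic and their constants are not optimized. They concern uniformly random or worst-case weights, and a particular trained matrix may be easier.

### C.2 Generalization

The proof of Theorem 5.1 does not use that $A$ is square. It holds for $n\times n'$ matrices with $N=nn'\log|E|$.

Theorem 5.4 also shows that the rank-one matrices over $\mathbb F_2$ are rigid in *every* basis of the matrix space. Suppose that, in some basis, each of them lies within Hamming distance $t$ of a fixed $r$-dimensional subspace. Store the inner products of $A$ with the basis matrices in the cells, and its inner products with a basis of the subspace in the header. This solves Problem 2 with $t$ bit probes. Hence $t=\Omega(n^3/r)$ for $n^{1+\gamma}\le r\le n^2/100$ and fixed $\gamma>0$. Natarajan Ramamoorthy & Rashtchian (2020) proved this bound for the standard basis.
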